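# Quantile Regression for Location-Scale Time Series Models with Infinite Variance: Sharp Moment Conditions and Limit Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the unweighted quantile regression estimator in location-scale time series models. For ARMA models with asymmetric GARCH (AGARCH) errors, Noh and Lee proved its asymptotic normality under a finite variance. We establish its linear expansion under a finite mean, allowing the limiting Hessian to be infinite in some directions. We also prove that the estimator is $\sqrt n$-consistent if and only if the variance is finite, and give a necessary and sufficient condition for every slower polynomial rate. The limit law is normal at rate $(n/\log n)^{1/2}$ for integrated errors and stable for a tail index in $(1,2)$. Consistency persists at tail index one and fails below it.

**MSC2020 subject classifications**: Primary 62M10; secondary 62F12, 60F05.

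## 1 Introduction

The regression quantiles of Koenker and Bassett (1978) are widely used for financial time series, partly because the check loss is regarded as robust to heavy tails. Engle and Manganelli (2004) and Lee and Noh (2013) studied the method for volatility models. Noh and Lee (2016), hereafter NL, treated models with both a conditional location and a conditional scale. Their main result (Theorems 2 and 4 there) is $\sqrt n$-asymptotic normality, which in the ARMA-AGARCH model requires $EY_t^2<\infty$. Their consistency theorem requires $E|Y_t|<\infty$. The variance condition excludes integrated GARCH errors, which are close to many fitted models.

Much of the related work changes the estimator. Weighting, in particular the self-weighting of Ling (2005), yields $\sqrt n$-rates under fractional moments in various models: see Zhu and Ling (2011), Zheng et al. (2018), Zhu et al. (2023) and She et al. (2025). Lei and Zhu (to appear) combine several quantile levels in location-scale models.

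For unweighted estimators, the closest results known to us concern autoregressions with G-GARCH(1,1) noise. Zhang and Ling (2015) found slow rates and inconsistency for least squares. Zhang et al. (2022) found the rate $n^{1-1/\kappa}$ and a stable limit for least absolute deviations when the tail index $\kappa$ lies between 1 and 2. In both papers the criterion is convex and the volatility parameters are not estimated. Hall and Yao (2003) and Mikosch and Straumann (2006) obtained stable limits for the Gaussian QMLE, caused there by heavy-tailed innovations.

We keep the estimator of NL, whose criterion is not convex, and improve their theorem in three ways. First, the linear expansion behind it is proved under $E|Y_t|<\infty$. Second, the moment conditions for each polynomial rate are shown to be necessary as well as sufficient, without assuming regular variation. Third, for ARMA-AGARCH models of general order we obtain the following classification, whose first line is due to NL. It is exhaustive under the standing assumptions of Section 3 when the innovations satisfy $Eu_t^2\log^+|u_t|<\infty$.

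| Tail of $Y_t$ | Behaviour of the estimator |
|---|---|
| $EY_t^2<\infty$ | rate $\sqrt n$, normal limit |
| $\kappa=2$ (integrated errors) | rate $(n/\log n)^{1/2}$, normal limit |
| $1<\kappa<2$ | rate $n^{1-1/\kappa}$, stable limit |
| $\kappa=1$ | consistent, error at least of order $1/\log n$ |
| $\kappa<1$ | inconsistent |

Section 2 treats general location-scale models and Section 3 the ARMA-AGARCH model. The proofs are in Appendices A and B.

## 2 Quantile regression without a finite variance

### 2.1 An example: the AR(1)-GARCH(1,1) model

Let $Y_t=\phi_0+\phi_1Y_{t-1}+\varepsilon_t$, $\varepsilon_t=h_tu_t$ and $h_t^2=1+\gamma\varepsilon_{t-1}^2+\beta h_{t-1}^2$. The conditional $\tau$-quantile is $\phi_0+\phi_1Y_{t-1}+\xi h_t$, where $\xi$ is the $\tau$-quantile of $u_t$. The score for $\xi$ is $\sum_t(\tau-1\{u_t<\xi\})h_t$. Thus the check loss bounds the influence of $u_t$ but not that of $h_t$.

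Even for normal $u_t$, the scale $h_t$ has a power tail, with index $\kappa$ solving $E(\beta+\gamma u_t^2)^{\kappa/2}=1$. Moreover, the limiting Hessian involves $E[Y_{t-1}^2/h_t]$, which can be infinite although $E|Y_t|<\infty$: see Remark 1. The general theory has to allow for both features.

### 2.2 The model and the estimator

Consider
$$Y_t=f_t(\alpha^\circ)+h_t(\alpha^\circ)u_t,\qquad t\in\mathbb Z,$$
where $f_t(\alpha)$ and $h_t(\alpha)$ are fixed measurable functions of $\alpha$ and $(Y_{t-1},Y_{t-2},\dots)$. Throughout, $\{Y_t\}$ is strictly stationary and ergodic, the $u_t$ are i.i.d. with distribution function $F_u$, and $u_t$ is independent of $\mathcal F_{t-1}=\sigma(Y_s:s<t)$.

Fix $\tau\in(0,1)$. Put $\xi^\circ=F_u^{-1}(\tau)$, $\theta=(\xi,\alpha^T)^T\in\Theta\subset\mathbb R^d$ and $q_t(\theta)=f_t(\alpha)+\xi h_t(\alpha)$. Let $\tilde q_t$ be an observable approximation of $q_t$. The estimator $\hat\theta_n$ is a measurable minimizer over $\Theta$ of
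$$\sum_{t=1}^n\rho_\tau(Y_t-\tilde q_t(\theta)),\qquad \rho_\tau(x)=x(\tau-1\{x<0\}).$$
We write $h_t=h_t(\alpha^\circ)$, $\zeta_t=\tau-1\{u_t<\xi^\circ\}$ and $\Delta_t(\theta)=q_t(\theta)-q_t(\theta^\circ)$. Sums without limits run over $1\le t\le n$.

### 2.3 Asymptotic properties

Below, $M_t\ge1$ is a fixed, finite, measurable function of $(Y_{t-1},Y_{t-2},\dots)$.

- **(B1)** $F_u$ has a derivative $f_0>0$ at $\xi^\circ$, and $h_t\ge c_0>0$.
- **(B2)** $\Theta$ is compact and contains a closed ball $N$ centred at $\theta^\circ$.
- **(B3)** Each $\tilde q_t$ is continuous at $\theta^\circ$, and $\Xi:=2\sum_{t\ge1}\sup_\Theta|q_t-\tilde q_t|<\infty$ a.s.
- **(B4)** For some $a\in(0,1]$, $|q_t(\theta)-q_t(\theta')|\le M_t|\theta-\theta'|^a$ on $\Theta$. Also, $\Delta_t(\theta)=0$ a.s. only if $\theta=\theta^\circ$.
- **(B5)** $|q_t(\theta)-q_t(\theta')|\le M_t|\theta-\theta'|$ on $N$, and $q_t$ is a.s. differentiable at $\theta^\circ$ with gradient $D_t$. Also, $v^TD_t=0$ a.s. only if $v=0$.

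**Theorem 1.** *If (B1)–(B4) hold and $\sum M_t^2=O_p(n^2)$, then $\hat\theta_n\to\theta^\circ$ in probability.*

The growth condition holds when $P(M_t>x)=O(1/x)$, so no finite mean is required.

To state the expansion, define
$$\mathcal J(v)=E[(v^TD_t)^2/h_t]\in[0,\infty],\qquad \mathcal S=\{v:\mathcal J(v)<\infty\}.$$
The set $\mathcal S$ is a linear subspace, on which $\mathcal J$ is a positive definite quadratic form. Let $J^\dagger$ be the symmetric matrix that inverts this form on $\mathcal S$ and vanishes on $\mathcal S^\perp$. If $J=E[D_tD_t^T/h_t]$ is finite, then $J^\dagger=J^{-1}$. Put $r_t(\delta)=\Delta_t(\theta^\circ+\delta)-D_t^T\delta$.

**Theorem 2.** *Suppose that (B1)–(B3) and (B5) hold, that $\hat\theta_n$ is consistent, and that $\sum M_t^2=O_p(b_n^2)$ with $\sqrt n\le b_n=o(n)$. Put $s_n=b_n/n$.*

*(i) Then $\hat\theta_n-\theta^\circ=O_p(s_n)$.*

*(ii) Suppose in addition that*

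- **(D1)** *$\sum r_t^2(s_nv)=o_p(s_n^2b_n^2)$ for each $v\in\mathbb R^d$;*
- **(D2)** *$E\min\{r_t^2(sv)/h_t,|r_t(sv)|\}=o(s^2)$ as $s\downarrow0$, for each $v\in\mathcal S$.*

*Then*
$$\hat\theta_n-\theta^\circ=\frac1{nf_0}J^\dagger\sum\zeta_tD_t+o_p(b_n/n).\tag{1}$$

If $EM_t^2<\infty$, take $b_n=\sqrt n$. Then (D1) and (D2) follow by dominated convergence. The martingale central limit theorem gives the limit $N(0,\tau(1-\tau)f_0^{-2}J^{-1}E[D_tD_t^T]J^{-1})$. Thus Theorem 2 contains Theorem 2 of NL. Even in that case it removes their conditions on second derivatives, on the derivatives of $\tilde q_t$, and on a bounded continuous density.

## 3 The ARMA-asymmetric GARCH model

Let $P,Q\ge0$, $p,q\ge1$, and
$$Y_t=\phi_0^\circ+\sum_{j=1}^P\phi_j^\circ Y_{t-j}+\sum_{i=1}^Q\psi_i^\circ\varepsilon_{t-i}+\varepsilon_t,\tag{2}$$
$$\varepsilon_t=h_tu_t,\qquad h_t^2=1+\sum_{i=1}^q\{\gamma_{1i}^\circ(\varepsilon_{t-i}^+)^2+\gamma_{2i}^\circ(\varepsilon_{t-i}^-)^2\}+\sum_{j=1}^p\beta_j^\circ h_{t-j}^2.\tag{3}$$
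Write $\theta=(\xi,\varphi^T,\vartheta^T)^T$, where $\varphi$ collects the ARMA coefficients and $\vartheta\in[0,\infty)^{2q+p}$ the AGARCH coefficients. The associated polynomials are $\phi(z)=1-\sum_{j\ge1}\phi_jz^j$, $\psi(z)=1+\sum_i\psi_iz^i$, $\beta(z)=1-\sum_j\beta_jz^j$ and $\gamma_l(z)=\sum_i\gamma_{li}z^i$.

Running (2) and (3) at $\theta$ on the infinite past of the data defines $\varepsilon_t(\varphi)$ and $h_t(\varphi,\vartheta)$, and
$$q_t(\theta)=Y_t-\varepsilon_t(\varphi)+\xi h_t(\varphi,\vartheta).$$
For $\tilde q_t$, the recursions start at $t=1$. The initial values are any continuous functions of $\theta$, nonnegative for $h^2$. We assume the following.

- **(A1)** $E|u_t|^\delta<\infty$ for some $\delta>0$, and (3) has a strictly stationary solution with $h_t$ a function of $u_{t-1},u_{t-2},\dots$.
- **(A2)** $\phi^\circ$ and $\psi^\circ$ have no zeros in $|z|\le1$.
- **(A3)** $\phi^\circ$ and $\psi^\circ$ are coprime, and $\deg\phi^\circ=P$ or $\deg\psi^\circ=Q$. Also, $\gamma_l^\circ$ and $\beta^\circ$ are coprime for $l=1,2$.
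- **(A4)** $\Theta$ is compact with $\theta^\circ$ in its interior. On $\Theta$, $\psi$ has no zeros in $|z|\le1$ and $\sum_j\beta_j<1$.
- **(A5)** $F_u$ is continuous with support $\mathbb R$, it has a derivative $f_0>0$ at $\xi^\circ$, and $\xi^\circ\ne0$.

These follow from the hypotheses of Theorem 4 of NL, but involve no mean or variance. By (A4), all entries of $\vartheta^\circ$ are positive. It is known that (A1) implies $Eh_t^s<\infty$ for some $s>0$ (Berkes et al. 2003; Pan et al. 2008).

**Lemma 1.** *Under (A1)–(A5), conditions (B1)–(B5) hold with $M_t=C(1+\sum_{j\ge1}\rho^j|\varepsilon_{t-j}|)$ for some $C\ge1$ and $\rho\in(0,1)$.*

**Theorem 3.** *Suppose that (A1)–(A5) hold and $E|Y_t|<\infty$. Let $\sqrt n\le b_n=o(n)$ satisfy $\sum Y_t^2=O_p(b_n^2)$; such a sequence exists. Then (1) holds, and*
$$\mathcal S=\{(v_\xi,v_\varphi,v_\vartheta):E[(v_\varphi^T\partial\varepsilon_t(\varphi^\circ)/\partial\varphi)^2/h_t]<\infty\}.$$

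**Theorem 4.** *Suppose that (A1)–(A5) hold.*

*(i) $\sqrt n(\hat\theta_n-\theta^\circ)=O_p(1)$ if and only if $EY_t^2<\infty$.*

*(ii) For $1<\nu<2$, $n^{1-1/\nu}(\hat\theta_n-\theta^\circ)=O_p(1)$ if and only if $\sup_{x>0}x^\nu P(|Y_t|>x)<\infty$.*

We turn to limit laws. For $j\le\bar p=\max(p,q)$, put
$$a_j(u)=\gamma_{1j}^\circ(u^+)^2+\gamma_{2j}^\circ(u^-)^2+\beta_j^\circ,$$
with absent coefficients equal to zero. Let $A(u)$ be the $\bar p\times\bar p$ matrix with first column $(a_j(u))_j$, ones on the superdiagonal, and zeros elsewhere. Put $A_t=A(u_t)$, $\Pi_k=A_k\cdots A_1$ and
$$\mathcal L(s)=\lim_kk^{-1}\log E\|\Pi_k\|^{s/2},$$
where $\|\cdot\|$ is the sum of the absolute entries.

- **(K)** For some $\kappa\in(0,2]$, $\mathcal L(\kappa)=0$ and $E|u_t|^\kappa\log^+|u_t|<\infty$.

**Lemma 2.** *Assume (A1)–(A5). Under (K), $x^\kappa P(h_t>x)$ has a positive finite limit. If $Eu_t^2\log^+|u_t|<\infty$, then either $EY_t^2<\infty$ or (K) holds, and (K) holds with $\kappa=2$ exactly in the integrated case $\sum_jEa_j(u_t)=1$.*

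**Theorem 5.** *Suppose that (A1)–(A5) and (K) hold.*

*(i) If $\kappa=2$, then $J$ is finite and*
$$\sqrt{n/\log n}\,(\hat\theta_n-\theta^\circ)\Rightarrow N\big(0,\tau(1-\tau)f_0^{-2}J^{-1}V_*J^{-1}\big),$$
*where $V_*\neq0$ is the symmetric matrix given by $z^TV_*z=\lim_{x\to\infty}x^2P(|z^TD_t|>x)$.*

*(ii) If $1<\kappa<2$, then $n^{-1/\kappa}\sum\zeta_tD_t$ converges in law to a strictly $\kappa$-stable vector $W$, and*
$$n^{1-1/\kappa}(\hat\theta_n-\theta^\circ)\Rightarrow f_0^{-1}J^\dagger W,\qquad P(J^\dagger W=0)=0.$$

*(iii) If $\kappa=1$, then $\hat\theta_n\to\theta^\circ$ in probability, and $\lim_{r\downarrow0}\limsup_nP(|\hat\theta_n-\theta^\circ|\le r/\log n)=0$.*

*(iv) If $\kappa<1$, then $\lim_{r\downarrow0}\limsup_nP(|\hat\theta_n-\theta^\circ|\le r)=0$.*

**Remark 1.** The space $\mathcal S$ can be proper. In Section 2.1 take $\phi_0=0$, symmetric $u_t$ and $1<\kappa<2$. By symmetry,
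$$E[Y_{t-1}^2/h_t]=\sum_{k\ge1}\phi_1^{2k-2}E[\varepsilon_0^2/h_k].$$
Let $0<c<-E\log a_1(u_t)$. We have $h_k^2=h_0^2\prod_{j=0}^{k-1}a_1(u_j)+R_k$, where $R_k$ is a tight sequence of functions of $u_0,\dots,u_{k-1}$. For large $k$ and $C$, the event that $|u_0|\ge1$, $R_k\le C$ and the product is at most $e^{-ck}$ has probability bounded away from zero. It is independent of $h_0$. Hence $E[\varepsilon_0^2/h_k]$ is at least a constant times $E[h_0^2;h_0^2\le e^{ck}]\asymp e^{ck(1-\kappa/2)}$, and the series diverges for $|\phi_1|$ near one.

**Remark 2.** The rates refer to the whole vector $\hat\theta_n$, and particular linear combinations may converge faster. We do not obtain a limit law at $\kappa=1$. Like Theorem 4 of NL, our results exclude the level at which $\xi^\circ=0$, where $\vartheta$ is not identified.

## Appendix A: proofs of Theorems 1 and 2

The letters $c,C$ denote positive constants that may change from line to line. Put $e_t=h_t(u_t-\xi^\circ)$. The identity of Knight (1998) gives
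$$G_n(\theta):=\sum\{\rho_\tau(e_t-\Delta_t(\theta))-\rho_\tau(e_t)\}=-\Lambda_n(\theta)+K_n(\theta),$$
where $\Lambda_n(\theta)=\sum\zeta_t\Delta_t(\theta)$, $K_n(\theta)=\sum k(e_t,\Delta_t(\theta))$ and
$$k(e,x)=(x-e)1\{0\le e<x\}+(e-x)1\{x\le e<0\}.$$
The function $k(e,\cdot)$ is nonnegative, 1-Lipschitz, and nondecreasing in $|x|$ on each half-line. It vanishes for $|x|<|e|$. Also $E[k(e_t,x)\mid\mathcal F_{t-1}]=h_tH(x/h_t)$, where $H(y)=\int_0^y\{F_u(\xi^\circ+z)-\tau\}dz$. By (B1),
$$H(y)\sim f_0y^2/2\ \ (y\to0),\qquad c\min(y^2,|y|)\le H(y)\le C\min(y^2,|y|).\tag{A.1}$$

Let $\tilde G_n$ be the analogue of $G_n$ based on $\tilde q_t$. By (B3), any increment of $\tilde G_n-G_n$ is at most $\Xi$ in absolute value. Dominated convergence for series gives
$$\lim_{r\downarrow0}\ \sup_n\sup_{|\theta-\theta^\circ|\le r}|\tilde G_n(\theta)-G_n(\theta)|=0\quad\text{a.s.}\tag{A.2}$$

A uniform quadratic expansion, as used by Pollard (1985) and NL, is not available when $J$ is infinite. We instead combine a uniform lower bound, obtained by discarding terms of $K_n$, with an upper bound at finitely many points of $\mathcal S$.

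**Lemma A.1.** *(a) If $g_t$ is $\mathcal F_{t-1}$-measurable, then*
$$P\Big(\Big|\sum\zeta_tg_t\Big|>x\Big)\le B^2/x^2+P\Big(\sum g_t^2>B^2\Big).$$

*(b) Let $T\subset\mathbb R^d$ have diameter $R$. Suppose that $g_t(x)$ is $\mathcal F_{t-1}$-measurable and $|g_t(x)-g_t(x')|\le M_t|x-x'|^a$ on $T$. Then*
$$E\left[1\Big\{\sum M_t^2\le B^2\Big\}\sup_{x\ne x'}\frac{|\sum\zeta_t\{g_t(x)-g_t(x')\}|}{|x-x'|^{a/2}}\right]\le C_{a,d}BR^{a/2}.$$

*Proof.* For (a), multiply the $t$th term by the predictable factor $1\{\sum_{j\le t}g_j^2\le B^2\}$ and apply Chebyshev's inequality.

For (b), insert $1\{\sum_{j\le t}M_j^2\le B^2\}$ instead. By Hoeffding's lemma, $\exp(\sum\zeta_ty_t-\sum y_t^2/8)$ is a supermartingale for predictable $y_t$. Hence the stopped process has sub-Gaussian increments for the metric $B|x-x'|^a$. Dudley's entropy bound (van der Vaart and Wellner 1996, Corollary 2.2.8) shows that its expected oscillation over $|x-x'|\le\eta\le R$ is at most $CB\eta^a\{\log(2R/\eta)\}^{1/2}$. Divide by $(\eta/2)^{a/2}$ and sum over $\eta=2^{-j}R$. ∎

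**Proof of Theorem 1.** Fix $\epsilon>0$. By Lemma A.1(b), there is a constant $B$ such that, on events $\Omega_n$ of probability at least $1-\epsilon$,
$$\sup_\Theta|\Lambda_n|\le Bn,\qquad|\Lambda_n(\theta)-\Lambda_n(\theta')|\le Bn|\theta-\theta'|^{a/2}.$$
Fix $\theta\ne\theta^\circ$ and put $\Gamma_L=E[k(e_t,\Delta_t(\theta));M_t\le L]$. By (A.1) and (B4), $\Gamma_L\uparrow\Gamma\in(0,\infty]$. The ergodic theorem gives, on $\Omega_n$,
$$\inf_{|\theta'-\theta|\le\eta}n^{-1}\tilde G_n(\theta')\ge\Gamma_L-L\eta^a-B\eta^{a/2}-n^{-1}\Lambda_n(\theta)-o_p(1).\tag{A.3}$$
If $\Gamma=\infty$, choose $L$ with $\Gamma_L>B$.

If $\Gamma<\infty$, choose $L$ with $\Gamma_L>0$. In this case $m_t=\min(\Delta_t^2/h_t,|\Delta_t|)$ is integrable by (A.1). Applying (B4) in the direction of $\xi$ gives $h_t\le CM_t$, so $\Delta_t^2=m_t\max(h_t,|\Delta_t|)\le Cm_tM_t$. Since $\max_{t\le n}M_t=O_p(n)$, for every $L'$,
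$$\sum\Delta_t^2\le CnL'^2+O_p(n)\sum m_t1\{M_t>L'\}.$$
Letting $n$ and then $L'$ tend to infinity gives $\sum\Delta_t^2=o_p(n^2)$. Hence $\Lambda_n(\theta)=o_p(n)$ by Lemma A.1(a).

In both cases, for small $\eta$, the right side of (A.3) exceeds a positive constant minus $o_p(1)$ on $\Omega_n$. Finitely many such balls cover $\{\theta\in\Theta:|\theta-\theta^\circ|\ge r\}$. Since $\tilde G_n(\hat\theta_n)\le0$, we get $\limsup_nP(|\hat\theta_n-\theta^\circ|\ge r)\le\epsilon$. ∎

Put $J_L=E[D_tD_t^T/h_t;M_t\le L]$. By (B5), $J_L$ is positive definite for large $L$. We have $w^TJ_L^{-1}w=\max_v(2w^Tv-v^TJ_Lv)$. The maximizers stay in a compact set, and the maximands are continuous and decrease to $2w^Tv-\mathcal J(v)$. The maxima therefore converge to the maximum of the limit, which is $w^TJ^\dagger w$. Thus
$$J_L^{-1}\to J^\dagger\qquad(L\to\infty).\tag{A.4}$$

**Lemma A.2.** *Assume (B1), (B2) and (B5). For all $L,\eta>0$ there is $r>0$ such that, with probability tending to one,*
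$$K_n(\theta^\circ+\delta)\ge n\{f_0\delta^TJ_L\delta/2-\eta|\delta|^2\}\quad\text{for all }n^{-2/3}\le|\delta|\le r.$$

*Proof.* Fix $\epsilon\in(0,1)$. Let $E_t$ be the event that $M_t\le L$ and $|r_t(\delta)|\le\epsilon|\delta|$ for all $|\delta|\le r$. Choose $r$ so small that $P(\{M_t\le L\}\setminus E_t)\le\epsilon$ and $H(y)\ge(1-\epsilon)f_0y^2/2$ for $|y|\le rL/c_0$. Take a finite $\epsilon$-net $\{w_i\}$ of the unit sphere. Set $y_j=r(1-\epsilon)^j$ and
$$g_{ti}=1_{E_t}\,\mathrm{sign}(w_i^TD_t)\,\big(|w_i^TD_t|-(L+1)\epsilon\big)^+.$$
Suppose that $|\delta/|\delta|-w_i|\le\epsilon$ and that $y_j$ is the largest grid point not exceeding $|\delta|$. The monotonicity of $k$ gives $K_n(\theta^\circ+\delta)\ge\sum k(e_t,y_jg_{ti})$.

Each summand has conditional mean at least $(1-\epsilon)f_0y_j^2g_{ti}^2/(2h_t)$ and second moment at most $Cy_j^3$. By Chebyshev's inequality, the sum differs from its compensator by more than $\epsilon ny_j^2$ with probability at most $C/(ny_j)$. Summed over $i$ and over $y_j\ge(1-\epsilon)n^{-2/3}$, these probabilities are $O(n^{-1/3})$.

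Finally, $n^{-1}\sum g_{ti}^2/h_t$ converges a.s. to a limit of at least $w_i^TJ_Lw_i-C_L\epsilon$. Taking $\epsilon$ small proves the lemma. ∎

**Proof of Theorem 2.** (i) By Lemma A.2, there are $c,r>0$ such that $K_n(\theta^\circ+\delta)\ge cn|\delta|^2$ for $s_n\le|\delta|\le r$, with probability tending to one. We work on the intersection of this event with
$$\Big\{|\hat\theta_n-\theta^\circ|\le r,\ \sum M_t^2\le B^2b_n^2,\ \Xi\le B\Big\}.$$
If $2^{j-1}s_n<|\hat\theta_n-\theta^\circ|\le2^js_n$, then $\Lambda_n(\hat\theta_n)\ge c4^{j-1}ns_n^2-B$. Since $ns_n^2=b_ns_n\ge1$, Lemma A.1(b) with $a=1$ bounds the probability of this by $CB2^{-j}$ for $j\ge j_0(B)$. Summing over large $j$ proves (i).

(ii) Put $W_n=b_n^{-1}\sum\zeta_tD_t$, which is tight by Lemma A.1(a), and $\ell_n(v)=\tilde G_n(\theta^\circ+s_nv)/(ns_n^2)$. The process $(s_nb_n)^{-1}\sum\zeta_tr_t(s_nv)$ tends to zero pointwise by (D1) and Lemma A.1(a). It does so uniformly on bounded sets by Lemma A.1(b). With (A.2) and Lemma A.2, this gives, for each $L$ and uniformly on bounded sets,
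$$\ell_n(v)\ge-v^TW_n+f_0v^TJ_Lv/2-o_p(1).\tag{A.5}$$

Now fix $v\in\mathcal S$. As $s\downarrow0$, the variable $s^{-2}h_tH(\Delta_t(\theta^\circ+sv)/h_t)$ tends a.s. to $f_0(v^TD_t)^2/(2h_t)$. By (A.1), it is bounded by
$$C(v^TD_t)^2/h_t+Cs^{-2}\min\{r_t^2(sv)/h_t,|r_t(sv)|\}.$$
By (D2), its expectation therefore converges. So the nonnegative variable $K_n(\theta^\circ+s_nv)/(ns_n^2)$ has mean tending to $f_0\mathcal J(v)/2$. By Lemma A.2 with $L\to\infty$, it is also at least $f_0\mathcal J(v)/2-o_p(1)$. Hence it converges in probability to this constant, and
$$\ell_n(v)=-v^TW_n+f_0\mathcal J(v)/2+o_p(1).$$

Let $\hat v_n=(\hat\theta_n-\theta^\circ)/s_n$. Comparing $\hat v_n$ with the points of a fine finite net of a large ball in $\mathcal S$ yields
$$\ell_n(\hat v_n)\le-W_n^TJ^\dagger W_n/(2f_0)+o_p(1).$$
Combine this with (A.5), using (i), and complete the square. With $z_n=f_0\hat v_n-J_L^{-1}W_n$, we get
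$$z_n^TJ_Lz_n\le W_n^T(J_L^{-1}-J^\dagger)W_n+o_p(1).$$
The smallest eigenvalue of $J_L$ is nondecreasing in $L$. Letting $L\to\infty$ and using (A.4) gives $f_0\hat v_n=J^\dagger W_n+o_p(1)$. ∎

## Appendix B: proofs for the ARMA-AGARCH model

Conditions (A1)–(A5) are assumed throughout. The coordinate vectors are denoted by $\mathbf e_j$.

Define $X_t\in[0,\infty)^{\bar p}$ by
$$X_t^{(j)}=1\{j=1\}+\sum_{i=j}^{\bar p}a_i(u_{t+j-i})h_{t+j-i}^2.$$
Then
$$X_t=A_tX_{t-1}+\mathbf e_1,\qquad h_{t+1}^2=X_t^{(1)}\le|X_t|\le Ch_{t+1}^2,\tag{B.1}$$
where the last bound uses the positivity of all entries of $\vartheta^\circ$.

Let $s\in(0,1]$ satisfy $Eh_t^s<\infty$. The nonnegative vectors $A_0\cdots A_{1-k}\mathbf e_1$, $k\ge1$, have sum at most $X_0$. Dominated convergence gives $E|\Pi_k\mathbf e_1|^{s/2}\to0$. Since $A(u)\mathbf e_j=\mathbf e_{j-1}$ for $j\ge2$, the same holds for the other columns. Submultiplicativity then gives $\lambda<1$ with
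$$E\|\Pi_k\|^{s/2}\le C\lambda^k,\qquad E|\varepsilon_k-\varepsilon_k'|^s\le C\lambda^k.\tag{B.2}$$
Here $\varepsilon_k'$ is generated by the same $u_1,u_2,\dots$ from an independent copy of $X_0$.

**Lemma B.1.** *For a small ball $N$ and suitable $C$ and $\rho$, the variable $M_t$ of Lemma 1 has the following properties.*

*(a) The inequalities in (B4), with $a=1/2$, and in (B5) hold. On $N$, the function $h_t(\varphi,\vartheta)$ and its gradient are bounded by $M_t$, and $|\partial h_t(\varphi,\vartheta)/\partial\vartheta|^2\le h_t(\varphi,\vartheta)M_t$.*

*(b) $|r_t(\delta)|\le\omega(|\delta|)|\delta|M_t$, where $\omega$ is nonrandom and $\omega(0+)=0$.*

*(c) For each $\eta>0$, there are $m$, $C_\eta$ and a Lipschitz function $g$, positively homogeneous of degree one, such that $|D_t-g(\varepsilon_{t-1},\dots,\varepsilon_{t-m})|\le\eta M_t+C_\eta$.*

*Proof.* Expanding $\phi\psi^\circ/(\psi\phi^\circ)$ and $\gamma_l/\beta$ gives
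$$\varepsilon_t(\varphi)=\mu_0+\varepsilon_t+\sum_{j\ge1}\mu_j\varepsilon_{t-j},$$
$$h_t^2(\varphi,\vartheta)=\beta(1)^{-1}+\sum_{k\ge1}\{c_{1k}\varepsilon_{t-k}^+(\varphi)^2+c_{2k}\varepsilon_{t-k}^-(\varphi)^2\}.\tag{B.3}$$
By Cauchy's formula, the coefficients, their first two derivatives and their Lipschitz constants decay geometrically, uniformly on $\Theta$. We view $h_t(\varphi,\vartheta)$ as an $\ell^2$-norm. The triangle inequality and $|\sqrt c-\sqrt{c'}|\le|c-c'|^{1/2}$ then give the Hölder bound.

Each $c_{lk}$ is a polynomial in $\vartheta$ of degree at most $k$ with nonnegative coefficients. Hence $c_{lk}>0$ and $|\partial c_{lk}/\partial\vartheta|\le Ckc_{lk}$ on $N$. Write $c_k=c_{1k}+c_{2k}$ and $h=h_t(\varphi,\vartheta)$. Every term of (B.3) is at most $h^2$. Together with the Cauchy–Schwarz inequality, this gives
$$|\partial_\varphi h|\le\sum_{k\ge1}\sqrt{c_k}\,|\partial_\varphi\varepsilon_{t-k}(\varphi)|,\qquad|\partial_\vartheta h|^2\le Ch\Big(1+\sum_{k\ge1}k^2\sqrt{c_k}\,|\varepsilon_{t-k}(\varphi)|\Big).$$
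Thus (a) holds with envelope $C\|x\|_{\rho_0}$ for some $\rho_0<1$, where $x=(1,\varepsilon_{t-1},\varepsilon_{t-2},\dots)$ and $\|x\|_{\rho_0}=\sum_{j\ge0}\rho_0^j|x_j|$. We take $\rho_0$ larger than all the decay rates involved, including that of the inverse filter $\psi\phi^\circ/(\phi\psi^\circ)$ on $N$. Fix $\rho\in(\rho_0,1)$.

Replace $\mu_0$ by $\mu_0x_0$ and $\beta(1)^{-1}$ by $\beta(1)^{-1}x_0^2$. The gradient of $q_t$ then becomes a function $\mathcal D(\theta,x)$ that is positively homogeneous of degree one in $x$, with $|\mathcal D|\le C\|x\|_{\rho_0}$. Set $\mathcal D(\theta,0)=0$.

The set $\mathcal K=\{\|x\|_\rho\le1\}$ is compact for $\|\cdot\|_{\rho_0}$. On $N\times\mathcal K$, $h$ vanishes only at $x=0$, because all $c_{lk}$ are positive and the filter is invertible. So $\mathcal D$ is continuous where $x\ne0$, and the bound gives continuity at $x=0$. It is therefore uniformly continuous on $N\times\mathcal K$.

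Uniform continuity in $\theta$ and homogeneity give (b). Uniform continuity in $x$ allows us to set $x_j=0$ for $j>m$ with a small uniform error on $\mathcal K$. Approximate the resulting function on the unit sphere of $\mathbb R^{m+1}$ by a Lipschitz function, and extend it homogeneously. Replacing $x_0=1$ by $x_0=0$ changes the extension by at most a constant, which gives (c). ∎

We have $|\varepsilon_{t-1}|\le Ch_t\le CM_t$. Also, up to constants, $Y_t$ and $\varepsilon_t$ are geometrically decaying filters of each other. Hence each of the properties $E|Z|^s<\infty$ and $\sup_xx^sP(|Z|>x)<\infty$ holds for all or for none of $Z=Y_t,\varepsilon_t,h_t,M_t$. Moreover,
$$\sum M_t^2\le C\Big(n+\sum Y_t^2\Big)+O_p(1).\tag{B.4}$$
If $P(M_t>x)\le Cx^{-\kappa}$, truncation at a large multiple of $n^{1/\kappa}$ gives
$$\sum M_t^s=O_p(n^{s/\kappa})\ \ (s>\kappa),\qquad\sum M_t^\kappa=O_p(n\log n).\tag{B.5}$$

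**Proof of Lemma 1.** Initial values enter the linear recursions with geometrically decaying weights, uniformly on $\Theta$. With the triangle inequality in (B.3), this gives (B3). By Lemma B.1, only the two identification statements remain. We follow the device of NL, which is to vary $u_{t-1}$ with $\mathcal F_{t-2}$ held fixed. In particular, full support allows coefficients to be compared in a.s. identities between series such as (B.3), starting from the smallest lag.

Suppose that $\Delta_t(\theta)=0$ a.s. Given $\mathcal F_{t-2}$, this is an identity in $x=\varepsilon_{t-1}$. For large $x$ it reads
$$\xi\{\gamma_{11}(x+B)^2+R\}^{1/2}=\xi^\circ(\gamma_{11}^\circ x^2+R^\circ)^{1/2}+\ell(x),$$
where $\ell$ is affine, $R,R^\circ>0$, and $B=\varepsilon_{t-1}(\varphi)-\varepsilon_{t-1}$. The square root on the right is not a rational function. Squaring therefore shows that $\ell=0$, and then that $B=0$. So $\phi\psi^\circ=\psi\phi^\circ$ and $\mu_0=0$, and (A3) gives $\varphi=\varphi^\circ$.

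Comparing coefficients in $\xi^2h_t^2(\varphi^\circ,\vartheta)=\xi^{\circ2}h_t^2$ gives $\xi^2\gamma_l/\beta=\xi^{\circ2}\gamma_l^\circ/\beta^\circ$ and $\xi^2/\beta(1)=\xi^{\circ2}/\beta^\circ(1)$. Coprimality yields $\beta=\beta^\circ$. Since $\xi$ and $\xi^\circ$ have the same sign, $\theta=\theta^\circ$.

Next fix $v$ and put $Z_t=v_\varphi^T\partial\varepsilon_t(\varphi^\circ)/\partial\varphi$. For $u=u_{t-1}\in[1,2]$, we have $h_t=h_{t-1}(\gamma_{11}^\circ u^2+R)^{1/2}$, where $R$ is $\mathcal F_{t-2}$-measurable and lies in $[\beta_1^\circ,C]$ by (B.1). Differentiating (B.3) gives
$$v^TD_t=\alpha_0+\alpha_1u+\frac{\alpha_2+\alpha_3u+\alpha_4u^2}{(\gamma_{11}^\circ u^2+R)^{1/2}},\qquad\alpha_3=\xi^\circ\gamma_{11}^\circ Z_{t-1},$$
with $\mathcal F_{t-2}$-measurable $\alpha_i$. These five functions of $u$ are linearly independent on $[1,2]$. Their Gram matrix under $F_u$ on that interval is positive definite and continuous in $R$. Hence
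$$E[(v^TD_t)^2/h_t\mid\mathcal F_{t-2}]\ge cZ_{t-1}^2/h_{t-1}.\tag{B.6}$$

If $v^TD_t=0$ a.s., then $Z_t=0$ a.s. With dots denoting derivatives in the direction $v$, this means $\dot\phi\psi^\circ=\phi^\circ\dot\psi$ and $\dot\mu_0=0$. Since $\dot\phi(0)=\dot\psi(0)=0$, (A3) gives $v_\varphi=0$. Comparing coefficients in $2v_\xi h_t^2+\xi^\circ v_\vartheta^T\partial_\vartheta h_t^2=0$ shows that $\beta^\circ$ divides $\gamma_1^\circ\dot\beta$. As $\dot\beta(0)=0$ and $\deg\dot\beta\le p$, we get $\dot\beta=0$. The constant term then gives $v_\xi=0$, and finally $\dot\gamma_l=0$. ∎

**Proof of Theorem 3.** Since $\sum Y_t^2\le\max_{t\le n}|Y_t|\sum|Y_t|=o_p(n^2)$, a sequence $b_n$ exists. By (B.4) and Theorem 1, $\hat\theta_n$ is consistent. Lemma B.1(b) gives (D1).

By (B.6), $v\in\mathcal S$ implies $E[Z_t^2/h_t]<\infty$. It remains to show that this condition implies both $v\in\mathcal S$ and (D2).

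Let $\pi_k$ be the coefficients of $1/\beta^\circ$, and evaluate $c_k$ at $\vartheta^\circ$. The inequality $\pi_{k+j}\ge\pi_k\pi_j$ gives $h_t^2\ge\pi_kh_{t-k}^2$ and $c_k\le C\pi_k$. Hence $c_k/h_t\le C\sqrt{c_k}/h_{t-k}$. It follows that
$$U_t=|Z_t|+\Big(\sum_{k\ge1}c_kZ_{t-k}^2\Big)^{1/2}+(h_tM_t)^{1/2}$$
satisfies $E[U_t^2/h_t]<\infty$. The variable $M_t'=M_t+\sum_{k\ge1}\sqrt{c_k}M_{t-k}$ is integrable.

Write $\theta^\circ+sv=(\xi_s,\varphi_s,\vartheta_s)$. Taylor's formula gives $|\varepsilon_t(\varphi_s)-\varepsilon_t|\le s|Z_t|+Cs^2M_t$. The triangle inequality in (B.3) then shows that $h'=h_t(\varphi_s,\vartheta^\circ)$ satisfies $|h'-h_t|\le C(sU_t+s^2M_t')$.

By Lemma B.1(a), $h_t^{1/2}(\varphi_s,\cdot)$ is Lipschitz with constant $M_t^{1/2}$. Therefore
$$|h_t(\varphi_s,\vartheta_s)-h'|\le Cs(h'M_t)^{1/2}+Cs^2M_t\le C\{s(h_tM_t)^{1/2}+|h'-h_t|+s^2M_t\}.$$
Altogether, $|\Delta_t(\theta^\circ+sv)|\le C(sU_t+s^2M_t')$. Letting $s\downarrow0$ gives $|v^TD_t|\le CU_t$, so $v\in\mathcal S$. Furthermore,
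$$s^{-2}\min\{r_t^2(sv)/h_t,|r_t(sv)|\}\le C(U_t^2/h_t+M_t').$$
The left side tends to zero a.s., so dominated convergence gives (D2). Theorem 2 now applies. ∎

The converse statements rest on two lemmas about $S_n=\sum\zeta_th_t$, the first coordinate of the score. The first shows that an accurate estimator forces a small score.

**Lemma B.2.** *Let $\sum M_t=O_p(B_n)$ with $B_n\ge n$, and let $2r_0$ be the radius of $N$. For each $\epsilon>0$ there is $K$ such that, for all $n$ and all $r\in[n^{-1/2},r_0]$,*
$$P(|\hat\theta_n-\theta^\circ|\le r,\ |S_n|>KrB_n)\le\epsilon.$$

*Proof.* Suppose that $|\hat\theta_n-\theta^\circ|\le r$. Put $\theta'=\hat\theta_n+r\,\mathrm{sign}(S_n)\mathbf e_1$ and $\hat h_t=h_t(\hat\varphi_n,\hat\vartheta_n)$. Then $G_n(\theta')-G_n(\hat\theta_n)\ge-\Xi$ and $|\hat h_t-h_t|\le rM_t$. Also,
$$k(e_t,\Delta_t(\theta'))-k(e_t,\Delta_t(\hat\theta_n))\le r\hat h_t1\{|e_t|\le2rM_t\}.$$
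Consequently,
$$|S_n|\le\Xi/r+2r\sum M_t+\sum h_t1\{|e_t|\le2rM_t\}.$$
Here $1/r\le rB_n$. By (B1), the $t$th term of the last sum has conditional mean at most $CrM_t$. Insert the predictable factor $1\{\sum_{j\le t}M_j\le K'B_n\}$, with $K'$ large, and apply Markov's inequality. ∎

The second lemma shows that a small score forces a light tail. The idea is that moving $u_t$ slightly across $\xi^\circ$ changes the $t$th term of $S_n$ by $h_t$, but hardly changes the later terms.

**Lemma B.3.** *Let $s\in(0,1]$ and $Eh_t^s<\infty$. There are positive constants $\epsilon_0,y_0,C_0$ with the following property. If $y\ge y_0$ and $|Ee^{iS_m/y}|\ge1/2$ for all $m\le n$, then*
$$nP(\epsilon_0y/2<h_t\le\epsilon_0y)\le C_0.$$
*If $s=1$, then also $nE[h_t^2;h_t\le\epsilon_0y]\le C_0y^2$.*

*Proof.* Put $\Psi_m(x)=E[e^{iS_m/y}\mid X_0=x]$, defined for all $x\geq 0$ with $x^{(1)}\ge1$ through (B.1). The values of $h_k$ started from $x$ and from $x'$ differ by at most $(\|\Pi_{k-1}\||x-x'|)^{1/2}$. By (B.2), uniformly in $m$,
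$$|\Psi_m(x)-\Psi_m(x')|\le C(|x-x'|^{1/2}/y)^s.$$
Average over $x'$ distributed as $X_0$. This gives $\epsilon_1$ and $y_0$ such that $|\Psi_m(x)|\ge1/4$ whenever $m\le n$, $y\ge y_0$ and $|x|^{1/2}\le\epsilon_1y$.

We have $E[e^{iS_n/y}\mid\mathcal F_t]=e^{iS_{t-1}/y}\Phi_t(u_t)$, where
$$\Phi_t(u)=\exp\{i(\tau-1\{u<\xi^\circ\})h_t/y\}\,\Psi_{n-t}(A(u)X_{t-1}+\mathbf e_1).$$
Orthogonality of martingale increments gives
$$1\ge\frac12\sum E\iint|\Phi_t(u)-\Phi_t(u')|^2\,dF_u(u)\,dF_u(u').\tag{B.7}$$
Let $\xi^\circ-\eta<u<\xi^\circ<u'<\xi^\circ+\eta$ with $\eta\le1$, and let $h_t\le\epsilon_0y$. By (B.1), the two arguments of $\Psi_{n-t}$ have norm at most $Ch_t^2$ and differ by at most $C\eta h_t^2$. For a small $\epsilon_0\le1$ not depending on $\eta$, it follows that
$$|\Phi_t(u)-\Phi_t(u')|\ge\frac{h_t}{8y}-C\Big(\frac{\sqrt\eta\,h_t}y\Big)^s.$$
Choose $\eta$ small. The right side is then at least $h_t/(16y)$ on $\{\epsilon_0y/2<h_t\le\epsilon_0y\}$. If $s=1$, this holds on all of $\{h_t\le\epsilon_0y\}$. The intervals for $u$ and $u'$ have positive probability, so (B.7) gives both assertions. ∎

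**Proof of Theorem 4.** Sufficiency follows from Theorems 1 and 2(i), with $b_n=\sqrt n$ or, by (B.5), with $b_n=n^{1/\nu}$.

For necessity, suppose that $\hat\theta_n-\theta^\circ=O_p(n^{-w})$, where $w=1-1/\nu$ and $\nu\in(1,2]$. Take $s\in(0,1]$ with $Eh_t^s<\infty$. Then $\sum M_t\le(\sum M_t^s)^{1/s}=O_p(n^{1/s})$. Lemma B.2 gives $S_n=O_p(n^\sigma)$ with $\sigma=1/s-w>0$.

Hence, for some $K$, the hypothesis of Lemma B.3 holds whenever $y\ge Kn^\sigma$. For large $x$, take $y=x/\epsilon_0$ and the largest such $n$. This yields $P(x/2<h_t\le x)\le Cx^{-1/\sigma}$. Summing over dyadic intervals,
$$P(h_t>x)\le Cx^{-1/\sigma}.\tag{B.8}$$
Thus we may replace $1/s$ by $\max(1,1/s-w/2)$ and repeat the argument. After finitely many steps $s=1$, so $\sigma=1/\nu$, and (B.8) proves (ii).

If $\nu=2$, apply the second assertion of Lemma B.3 with $y=K\sqrt n$. It gives $E[h_t^2;h_t\le\epsilon_0K\sqrt n]\le C_0K^2$ for all $n$, so $Eh_t^2<\infty$. ∎

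**Proof of Lemma 2.** We use the theorem of Kesten (1973) in the following form; see Buraczewski et al. (2016, Section 4.4), and Boman and Lindskog (2009) for the passage to vague convergence.

*Let $X_t=A_tX_{t-1}+b$ be stationary, where $b\ne0$ is a nonnegative vector and the $A_t$ are i.i.d. nonnegative matrices with negative Lyapunov exponent and a.s. no zero row or column. Suppose that the logarithms of the spectral radii of the strictly positive products of matrices from the support generate a dense subgroup of $\mathbb R$. Suppose also that $\mathcal L(\kappa)=0$ and $E\|A_t\|^{\kappa/2}\log^+\|A_t\|<\infty$. Then*
$$x^{\kappa/2}P(X_0/x\in\cdot\,)\to\mathfrak m\tag{B.9}$$
*vaguely away from the origin, where $\mathfrak m$ is homogeneous of degree $-\kappa/2$ and charges $\{x:x^{(1)}>1\}$.*

Here the Lyapunov exponent is negative by (B.2). For $u\ne0$, the matrix $A(u)$ is primitive. Its spectral radius is the positive root $z$ of $\sum_ja_j(u)z^{-j}=1$, which is continuous and strictly increasing in $u>0$. So the hypotheses hold under (K), and the first assertion follows.

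Now let $Eu_t^2\log^+|u_t|<\infty$. Then $\mathcal L(2)$ is the logarithm of the spectral radius of $EA_t$, and has the sign of $\sum_jEa_j(u_t)-1$. If $\mathcal L(2)<0$, iteration of (B.1) gives $Eh_t^2<\infty$.

Otherwise, it suffices to show that $\mathcal L$ is continuous on $(0,2]$, because it is negative near zero by (B.2). It is finite and convex, so only lower semicontinuity at 2 is in question. The entry $(\Pi_k)_{ij}$ is at most the $(1,1)$ entry of $A_{k+i-1}\cdots A_j$, and $E(\Pi_k)_{11}^{s/2}$ is supermultiplicative in $k$. Hence
$$\mathcal L(s)=\sup_kk^{-1}\log E(\Pi_k)_{11}^{s/2},$$
which is a supremum of continuous functions. ∎

**Proof of Theorem 5.** Put $b_n=n^{1/\kappa}$ if $\kappa<2$, and $b_n=(n\log n)^{1/2}$ if $\kappa=2$. By (B.5), $\sum M_t^2=O_p(b_n^2)$, so $W_n=b_n^{-1}\sum\zeta_tD_t$ is tight.

Fix $z\in\mathbb R^d$ and $\eta>0$. With $g$ from Lemma B.1(c), put $g_t=z^Tg(\varepsilon_{t-1},\dots,\varepsilon_{t-m})$. Since $n=o(b_n^2)$,
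$$b_n^{-2}\sum(z^TD_t-g_t)^2\le\eta^2O_p(1)+o(1),\tag{B.10}$$
where the $O_p(1)$ term does not depend on $\eta$.

We shall use the following observation, in the manner of Breiman (1965). For fixed $\mathbf u=(u_1,\dots,u_j)$, the vector $(\varepsilon_1,\dots,\varepsilon_j)$ differs by a bounded amount from a continuous function of $X_0$ that is homogeneous of degree $1/2$. Moreover,
$$\max_{i\le j}\varepsilon_i^2\le C(\mathbf u)|X_0|,\qquad C(\mathbf u)=C\prod_{i\le j}(1+u_i^2),\qquad EC(\mathbf u)^{\kappa/2}<\infty.\tag{B.11}$$
We may therefore apply (B.9) conditionally on $\mathbf u$, and then integrate by dominated convergence.

*Step 1: the case $\kappa=2$.* By this observation, $x^2P(|g_t|>x)$ has a limit $\sigma_g^2$; the boundary sets are $\mathfrak m$-null by homogeneity. Put $y=n\sqrt{\log n}$ and $\bar g_t=\min(g_t^2,y)$. Then
$$nP(g_t^2>y)\to0,\qquad E\bar g_t=(\sigma_g^2+o(1))\log n,\qquad E\bar g_t^2\le Cy.$$
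The coupling in (B.2) with $s=1$ gives $|\mathrm{Cov}(\bar g_0,\bar g_j)|\le C\min(y,y^{3/2}\lambda^j)$. Hence $\mathrm{Var}(\sum\bar g_t)\le Cny\log y=o(b_n^4)$, and $b_n^{-2}\sum g_t^2\to\sigma_g^2$ in probability.

Since $\limsup_xx^2P(|z^TD_t-g_t|>\sqrt\eta\,x)\le C\eta$, the limit of $x^2P(|z^TD_t|>x)$ exists and equals $\lim_{\eta\to0}\sigma_g^2$. By (B.10) and polarization, $b_n^{-2}\sum D_tD_t^T\to V_*$ in probability. The $(1,1)$ entry of $V_*$ is positive by Lemma 2.

As $\max_{t\le n}M_t=O_p(\sqrt n)=o_p(b_n)$ and $\zeta_t$ is bounded, the conditional Lindeberg condition holds. The martingale central limit theorem (Hall and Heyde 1980, Corollary 3.1) gives $W_n\Rightarrow N(0,\tau(1-\tau)V_*)$.

It remains to show that $J$ is finite. We have $h_t\ge1$ and $h_t^2\ge c(\beta_1^\circ)^j\varepsilon_{t-j}^2$. So for $0<\iota<1$,
$$\varepsilon_{t-j}^2/h_t\le C(\beta_1^\circ)^{-j\iota/2}|\varepsilon_{t-j}|^{2-\iota}.$$
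Taking $\iota$ small gives $E[M_t^2/h_t]<\infty$. Theorem 3 now yields (i).

*Step 2: the stable limit of the score for $0<\kappa<2$.* We telescope characteristic functions, in the spirit of Tikhomirov (1980) and Bartkiewicz et al. (2011). Put $I_t=\zeta_tg_t/b_n$, $T_t=I_1+\dots+I_t$, $p_t=Ee^{iT_t}$ and $\chi(x)=Ee^{ix\zeta_1}-1$. The function $\chi$ is Lipschitz, with $|\chi(x)|\le2\min(1,x^2)$. Hence
$$p_t-p_{t-1}=E[e^{iT_{t-1}}\chi(g_t/b_n)],\qquad E|\chi(g_t/b_n)|\le C/n.$$
Let $l=\lceil\log^2n\rceil$. For fixed $k\ge m$, put $\Upsilon_t=e^{i(I_{t-k}+\dots+I_{t-1})}\chi(g_t/b_n)$. We claim the following.

- (a) $nE\Upsilon_t\to-\Theta_k(z)$, where $|\Theta_k(z)|\le C$ uniformly in $k$, and $\Theta_k(cz)=c^\kappa\Theta_k(z)$ for $c>0$.
- (b) $E|E(\Upsilon_t\mid\mathcal F_{t-l})-E\Upsilon_t|=o(1/n)$.
- (c) $\epsilon_k:=\limsup_nnE[|\chi(g_t/b_n)|\min(1,\sum_{k<j<l}|I_{t-j}|)]\to0$ as $k\to\infty$.

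For (a), note that $\Upsilon_t$ depends on $X=X_{t-k-m-1}$ and on finitely many later innovations $\mathbf u$. For fixed $\mathbf u$, it equals, up to a uniformly vanishing error, a bounded continuous function of $X/b_n^2$. Also $|\Upsilon_t|\le C\min\{1,C(\mathbf u)|X|/b_n^2\}$. Thus the region $|X|\le\epsilon b_n^2$ contributes $O(\epsilon^{1-\kappa/2})$ to $nE(\Upsilon_t\mid\mathbf u)$, and $nE(|\Upsilon_t|\mid\mathbf u)\le C\,C(\mathbf u)^{\kappa/2}$. Convergence follows from (B.9) and (B.11). In the limit, replacing $z$ by $cz$ amounts to replacing $X$ by $c^2X$, which gives the homogeneity.

For (b), replace $X_{t-l}$ by an independent copy. Since $\Upsilon_t$ is bounded and Lipschitz in the $\varepsilon$'s, (B.2) bounds the resulting $L^1$ error by $C_k\lambda^l=o(1/n)$.

For (c), the event $|g_t|\le\epsilon b_n$ contributes at most $C\epsilon^{2-\kappa}$. To treat its complement, note that $|g_t|\le C\max_{0\le i<m}h_{t-i}$. Iterating (B.1) back to time $t-j$ gives
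$$|g_t|\le P_jN_j+R_j,\qquad N_j=|X_{t-j}|^{1/2}+|g_{t-j}|.$$
Here $(P_j,R_j)$ is independent of $\mathcal F_{t-j}$, $EP_j^{\kappa/2}\le C\lambda^j$ by (B.2), and the tails of $N_j$ and $R_j$ are at most $Cx^{-\kappa}$. We use $\min(1,|I_{t-j}|)\le(N_j/b_n)^{\kappa/2}$, together with $E[N_j^{\kappa/2};N_j>x]\le Cx^{-\kappa/2}$ for all $x>0$. Splitting according to whether $P_jN_j$ or $R_j$ exceeds $\epsilon b_n/2$ gives
$$nE[\min(1,|I_{t-j}|);|g_t|>\epsilon b_n]\le C_\epsilon(\lambda^j+n^{-1/2}).$$
Therefore $\epsilon_k\le C\epsilon^{2-\kappa}+C_\epsilon\lambda^k$, which proves (c).

Combining (a)–(c) with $|p_{t-l}-p_{t-1}|\le Cl/n$, we obtain, uniformly in $l<t\le n$,
$$|p_t-(1-\Theta_k(z)/n)p_{t-1}|\le(2\epsilon_k+o(1))/n.$$
Since $p_l\to1$, iteration gives $\limsup_n|p_n-e^{-\Theta_k(z)}|\le C\epsilon_k$. So $p_n$ converges, and its limit $p(z)$ satisfies $p(j^{1/\kappa}z)=p(z)^j$ for all integers $j\ge1$.

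By (B.10) and Lemma A.1(a), both conclusions pass to $Ee^{iz^TW_n}$ as $\eta\to0$. With tightness, $W_n\Rightarrow W$, and $W$ is strictly $\kappa$-stable.

*Step 3: nondegeneracy.* Suppose that the first coordinate $W^{(1)}$ vanishes a.s., so that $S_n=o_p(b_n)$. For every $c>0$, Lemma B.3 then applies with $y=cb_n$ for large $n$. But by Lemma 2, $nP(\epsilon_0cb_n/2<h_t\le\epsilon_0cb_n)$ tends to a positive multiple of $c^{-\kappa}$. This exceeds $C_0$ for small $c$, a contradiction. A strictly stable law other than the point mass at zero has no atom at zero, so $P(W^{(1)}=0)=0$.

*Step 4: conclusion.* If $1<\kappa<2$, Theorem 3 gives the convergence in (ii). Since $\mathbf e_1\in\mathcal S$, the event $J^\dagger W=0$ implies $W^{(1)}=0$, and so has probability zero.

If $\kappa=1$, Theorem 1 gives consistency. For the lower bounds we apply Lemma B.2, using (B.5). When $\kappa=1$, take $B_n=n\log n$ and radius $r_n=r/\log n$. When $\kappa<1$, take $B_n=b_n$ and $r_n=r$. In both cases $r_nB_n=rb_n$, and hence
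$$\limsup_nP(|\hat\theta_n-\theta^\circ|\le r_n)\le\epsilon+P(|W^{(1)}|\le Kr).$$
Letting $r\downarrow0$ and then $\epsilon\downarrow0$ proves (iii) and (iv). ∎

## References

Bartkiewicz, K., Jakubowski, A., Mikosch, T. and Wintenberger, O. (2011). Stable limits for sums of dependent infinite variance random variables. *Probab. Theory Related Fields* 150.

Berkes, I., Horváth, L. and Kokoszka, P. (2003). GARCH processes: structure and estimation. *Bernoulli* 9.

Boman, J. and Lindskog, F. (2009). Support theorems for the Radon transform and Cramér–Wold theorems. *J. Theoret. Probab.* 22.

Breiman, L. (1965). On some limit theorems similar to the arc-sin law. *Theory Probab. Appl.* 10.

Buraczewski, D., Damek, E. and Mikosch, T. (2016). *Stochastic Models with Power-Law Tails*. Springer.

Engle, R. F. and Manganelli, S. (2004). CAViaR: conditional autoregressive value at risk by regression quantiles. *J. Bus. Econom. Statist.* 22.

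Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Hall, P. and Yao, Q. (2003). Inference in ARCH and GARCH models with heavy-tailed errors. *Econometrica* 71.

Kesten, H. (1973). Random difference equations and renewal theory for products of random matrices. *Acta Math.* 131.

Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. *Ann. Statist.* 26.

Koenker, R. and Bassett, G. (1978). Regression quantiles. *Econometrica* 46.

Lee, S. and Noh, J. (2013). Quantile regression estimator for GARCH models. *Scand. J. Statist.* 40.

Lei, C. and Zhu, Q. (to appear). On efficient estimation for value-at-risk via location-scale time series models. *Statist. Sinica*, doi:10.5705/ss.202024.0167.

Ling, S. (2005). Self-weighted least absolute deviation estimation for infinite variance autoregressive models. *J. R. Stat. Soc. B* 67.

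Mikosch, T. and Straumann, D. (2006). Stable limits of martingale transforms with application to the estimation of GARCH parameters. *Ann. Statist.* 34.

Noh, J. and Lee, S. (2016). Quantile regression for location-scale time series models with conditional heteroscedasticity. *Scand. J. Statist.* 43; arXiv:1401.0688.

Pan, J., Wang, H. and Tong, H. (2008). Estimation and tests for power-transformed and threshold GARCH models. *J. Econometrics* 142.

Pollard, D. (1985). New ways to prove central limit theorems. *Econometric Theory* 1.

She, R., Dai, L. and Ling, S. (2025). A two-step estimating approach for heavy-tailed AR models with non-zero median GARCH-type noises. arXiv:2506.11509.

Tikhomirov, A. N. (1980). On the convergence rate in the central limit theorem for weakly dependent random variables. *Theory Probab. Appl.* 25.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

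Zhang, R. and Ling, S. (2015). Asymptotic inference for AR models with heavy-tailed G-GARCH noises. *Econometric Theory* 31.

Zhang, X., Zhang, R., Li, Y. and Ling, S. (2022). LADE-based inferences for autoregressive models with heavy-tailed G-GARCH(1,1) noise. *J. Econometrics* 227.

Zheng, Y., Zhu, Q., Li, G. and Xiao, Z. (2018). Hybrid quantile regression estimation for time series models with conditional heteroscedasticity. *J. R. Stat. Soc. B* 80.

Zhu, K. and Ling, S. (2011). Global self-weighted and local quasi-maximum exponential likelihood estimators for ARMA–GARCH/IGARCH models. *Ann. Statist.* 39.

Zhu, Q., Tan, S., Zheng, Y. and Li, G. (2023). Quantile autoregressive conditional heteroscedasticity. *J. R. Stat. Soc. B* 85.
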